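# A recycled planar Conjugate Gradient algorithm and the deterministic cost of applying the Moore-Penrose pseudoinverse

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $m$ consistent linear systems with one symmetric matrix $A$, which may be indefinite and singular. Each system is solved by the planar Conjugate Gradient method FLR with a minimal residual stopping test, after deflation by the approximate pseudoinverse built from all earlier directions. We count matrix-vector products in exact arithmetic, in the worst case over classes of matrices of unrestricted order, and compare with all deterministic algorithms.

When the right-hand sides arrive one at a time, the method is optimal to within two products per system on every class defined by majorization of the spectrum of $A^+$. Up to an absolute factor and $O(m)$ products, it is also optimal for every tolerance and every upper bound on the eigenvalue distribution, with a slack of $m$ eigenvalues. Both statements survive when the competitor may also multiply by a worst-case symmetric generalized inverse of $A$.

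When the right-hand sides are known in advance, we find the leading term of the optimal cost in the high accuracy limit, for a prescribed limiting eigenvalue distribution. The recycled method attains it, with the exact constant.

**Keywords:** planar conjugate gradient, Krylov subspace recycling, Moore-Penrose pseudoinverse, matrix-vector complexity.

**AMS subject classification:** 65F10, 65F20, 65Y20

## 1 Introduction

This paper is concerned with a sequence of linear systems

$$Ax=b_j,\qquad j=1,\dots,m, \tag{1}$$

whose common symmetric matrix $A\in\mathbb R^{n\times n}$ is available through matrix-vector products. Neither definiteness nor invertibility is assumed, and the vectors sought are $A^+b_j$. Such sequences arise when a Hessian, or a shifted matrix in an eigenvector computation, is kept fixed for several Newton-type iterations. In that case $b_{j+1}$ is known only after system $j$ has been solved.

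Hestenes [Hes75] used the directions of the Conjugate Gradient (CG) method to build the pseudoinverse in the semidefinite case. Fasano [Fas04] carried this over to indefinite matrices by means of the planar method FLR of [Fas05], which he also identified with the Lanczos process. He closed by proposing the resulting approximation of $A^+$ as a basis for preconditioners. This raises two questions. How many products does the approximation save on later systems, and could any other algorithm save more?

The reuse of Krylov subspaces goes back at least to [Par80, Saa87]; see also [EG00] and the survey [SSK20]. For definite matrices, our scheme is essentially the total reuse method of Gosselet, Rey and Pebrel [GRP13]. They observe that it cannot worsen the effective condition number, and they expect it to be the best form of reuse in terms of iterations. Quantitative gains are known for block CG [OL80, CHLZ25], which needs a definite matrix and a block of starting vectors. For a single system, pseudoinverse solvers are given in [CPS11, LMR23], deterministic lower bounds in [NY83, Nem92], and randomized lower bounds in [DEM26]. We know of no published bound on the total cost of recycling that is matched by a lower bound.

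We call the recycled method R-FLR and prove the following.

1. On classes defined by majorization of the spectrum of $A^+$, no online algorithm saves more than $2m$ products over R-FLR (Theorem 4.1).
2. Suppose that $A^+$ has at most $\sigma(J)+m$ nonzero eigenvalues in each interval $J$, where $\sigma$ is any measure. Up to an absolute factor and $O(m)$ products, the optimal online cost is $m$ times the cost of one system with the thinner distribution $\sigma/m$. R-FLR attains it at every tolerance (Theorem 4.2).
3. For a prescribed limiting distribution, bounded $\|A^+\|$ and tolerance tending to zero, R-FLR is optimal with the exact leading constant, uniformly in $m$. The competitors here know all right-hand sides in advance, so they include deterministic block methods (Theorem 5.1).
4. On classes defined by upper bounds on the singular values, R-FLR is within a factor 8 and $O(m)$ products of these competitors at every tolerance (Theorem 5.2).

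In results 1 and 2 the competitor may also use an exact solver for consistent systems, chosen by an adversary. Such a solver is a perfect preconditioner, but it does not control the component in the null space.

All statements concern exact arithmetic, consistent systems and worst-case counts of products. The lower bounds hold for deterministic algorithms and use matrices with a large null space. Inconsistent systems are reduced to consistent ones in Remark 3.2.

We write $R(A)$ and $N(A)$ for the range and the null space, $Pr_W$ for the orthogonal projector onto $W$, and $\mathcal K_k(r,A)=\mathrm{span}\{r,\dots,A^{k-1}r\}$. Norms are Euclidean. The *compression* of an operator $B$ to $W$ is $Pr_WB|_W$. For an interval $J$, the number of nonzero eigenvalues of $A^+$ in $J$, with multiplicity, is $\#_A(J)$. Given a Borel measure $\sigma$, possibly infinite, and $c\ge0$, we set

$$\mathcal A(\sigma,c)=\{A \text{ symmetric, of any order}:\ \#_A(J)\le\sigma(J)+c\ \text{ for all intervals } J\}.$$

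The Chebyshev polynomial of degree $N$ is $T_N$.

Section 2 collects results on polynomials. Section 3 describes R-FLR and relates it to $A^+$. Sections 4 and 5 compare it with online algorithms and block algorithms, respectively. Section 6 lists what remains open.

## 2 Some general results

The points of the sets in this section play the role of eigenvalues of $A^+$. For $U=\{u_1<\dots<u_d\}\subset\mathbb R$, with $d\ge1$, put

$$\Sigma(U)=\sum_{i=1}^d\frac{|u_i|^d}{\prod_{l\ne i}|u_i-u_l|}.$$

We call $U$ *$\varepsilon$-hard* if $\varepsilon\,\Sigma(U)<1$. For a finite set $U$ with $0\notin U$, let $k_\varepsilon(U)$ be the least degree of a real polynomial $\rho$ such that

$$\rho(0)=1,\qquad |t\rho(t)|\le\varepsilon\quad\text{whenever } 1/t\in U.$$

The first two lemmas are variants of classical facts on the worst case of CG; see [Gre79].

**Lemma 2.1** *The following are equivalent.*

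1. *$U$ is $\varepsilon$-hard.*
2. *Every real monic polynomial $\pi$ of degree $d-1$ satisfies $|\pi(u_i)|>\varepsilon|u_i|^d$ for some $i$.*
3. *Some real monic polynomial $\pi$ of degree $d-1$ satisfies $(-1)^{d-i}\pi(u_i)>\varepsilon|u_i|^d$ for all $i$.*

**Proof.** The values on $U$ of a polynomial $\pi$ of degree less than $d$ can be prescribed freely. Its coefficient of $u^{d-1}$ is

$$\sum_i\frac{(-1)^{d-i}\pi(u_i)}{\prod_{l\ne i}|u_i-u_l|}.$$

Hence 2 fails exactly when $\varepsilon\Sigma(U)\ge1$, and 3 holds exactly when $\varepsilon\Sigma(U)<1$. $\Box$

**Lemma 2.2**

1. *If $U$ is $\varepsilon$-hard, then $k_\varepsilon(U\setminus\{0\})=|U\setminus\{0\}|$.*
2. *If $0\notin U$, then $k_{\varepsilon/17}(U)+1\le17\,(k_\varepsilon(U)+1)$.*
3. *Let $U$ be nonempty, $0\notin U$, and $C=\mathrm{diag}(1/u)_{u\in U}$. There are a unit vector $x$ and a number $\varepsilon'>\varepsilon$ such that $\|\rho(C)Cx\|\ge\varepsilon'$ whenever $\rho(0)=1$ and $\deg\rho<k_\varepsilon(U)$.*

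**Proof.** For 1, the case $U=\{0\}$ is trivial. Otherwise removing $0$ does not change $\Sigma$, so assume $0\notin U$. The substitution $\pi(u)=u^{d-1}\rho(1/u)$ gives $t\rho(t)=\pi(u)/u^d$ at $t=1/u$. Lemma 2.1 then excludes degrees below $d$, and degree $d$ clearly suffices.

For 2, replace $f(t)=t\rho(t)$ by $(\varepsilon/17)\,T_{17}(f(t)/\varepsilon)$. This polynomial again has value $0$ and derivative $1$ at the origin.

For 3, let $\rho$ range over the stated polynomials and $w$ over the probability vectors on $U$. The minimax theorem gives

$$\varepsilon^2<\min_\rho\max_{u\in U}|\rho(1/u)/u|^2=\max_w\min_\rho\sum_{u\in U}w_u|\rho(1/u)/u|^2 .$$

Take $x_u=\sqrt{w_u}$ for a maximizing $w$. $\Box$

We shall need to average several hard sets. To do so we convert them into measures, and afterwards convert back. For a finite measure $\mu$ of compact support and real $u\ne0$, put

$$\mathcal L_\mu(u)=\int\log|1-z/u|\,d\mu(z).$$

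**Lemma 2.3** *Let $U$ be $\varepsilon$-hard, with $d\ge2$. Then $U\subset[-4/\varepsilon,4/\varepsilon]$. Moreover, there is a measure $\mu$ without atoms, of total mass $d-1$, which gives mass $1$ to each interval $(u_i,u_{i+1})$ and satisfies*

$$\mathcal L_\mu(u)\ge\log\frac{\varepsilon|u|}{16},\qquad 0<|u|\le 4/\varepsilon .$$

**Proof.** Take $\pi$ as in item 3 of Lemma 2.1. The inequalities there are strict, so we may assume $\pi(0)\ne0$. For $w\in[-\varepsilon,\varepsilon]$, the polynomial $\pi(u)-wu^d$ has sign $(-1)^{d-i}$ at $u_i$. Hence

$$\pi(u)-wu^d=(c(w)-wu)\prod_{i=1}^{d-1}(u-z_i(w)),\qquad z_i(w)\in(u_i,u_{i+1}). \tag{2}$$

Comparing signs shows that $c(w)-wu>0$ on $U$, and hence on $[u_1,u_d]$. The roots $z_i(w)$ are therefore simple, and they and $c(w)$ depend continuously on $w$. They and $c(w)$ are nonzero because $\pi(0)\ne0$.

The polynomial $f(t)=t^d\pi(1/t)$ has degree $d$, with $f(0)=0$ and $f'(0)=1$. By (2),

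$$f(t)-w=(c(w)t-w)\prod_i(1-tz_i(w)),$$

which has $d$ distinct real roots. Thus all critical values of $f$ are real, and none lies in $[-\varepsilon,\varepsilon]$. The branch $s$ of $f^{-1}$ with $s(0)=0$ is therefore analytic and injective on the complex disc $|w|<\varepsilon$, and $s'(0)=1$. The Koebe growth theorem [Dur83, Chapter 2] gives

$$|s(w)|\ge\frac{|w|}{(1+|w|/\varepsilon)^2}\ge\frac{|w|}{4}.$$

For real $w$, continuity gives $s(w)=w/c(w)$. Hence $|c(w)|\le4$ on $[-\varepsilon,\varepsilon]$. The positivity of $c(w)-wu_i$ at $w=\pm\varepsilon$ now yields $|u_i|<4/\varepsilon$.

Let $w=\varepsilon\cos\phi$, with $\phi$ uniform on $[0,\pi]$, and let $\mu$ be the sum of the distributions of $z_1(w),\dots,z_{d-1}(w)$. It has no atoms, since $z_i(w)$ determines $w$. The mean of $\log|y-\cos\phi|$ is at least $-\log2$ for every real $y$. Also, $|c(w)-wu|\le8$ when $|u|\le4/\varepsilon$. Taking logarithms in (2) and averaging, we obtain

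$$\int\log|u-z|\,d\mu(z)\ge\log\frac{\varepsilon|u|^d}{2}-\log 8 .$$

Subtract $(d-1)\log|u|$ from both sides. $\Box$

The converse step uses a standard device of weighted approximation; see [Tot94].

**Lemma 2.4** *Let $\mu$ be a measure on $[-a,a]$ without atoms and of mass $ph$, where $p\ge1$ is an integer and $h>0$. Choose $-a=v_0<\dots<v_p=a$ so that each cell $(v_{i-1},v_i)$ has mass $h$. There is a monic polynomial $\pi$ of degree $p$, with one root in each cell, such that*

$$|\pi(v_l)|\ge|v_l|^p\exp\big(\mathcal L_\mu(v_l)/h\big)\qquad\text{whenever } v_l\ne0 .$$

**Proof.** Take as roots the barycenters $\bar z_i$ of $\mu$ on the cells. The function $z\mapsto\log|v_l-z|$ is concave on each cell. By Jensen's inequality, $\log|v_l-\bar z_i|$ is at least its mean over cell $i$. Sum over $i$. $\Box$

## 3 Algorithm FLR when its directions are recycled

A right-hand side is *admissible* if $b\in R(A)$ and $\|A^+b\|\le1$. The second condition only fixes the scale. A vector $x$ is an *$\varepsilon$-solution* if

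$$\|b-Ax\|\le\varepsilon,\qquad \|Pr_{N(A)}x\|\le\varepsilon\|A^+\| . \tag{3}$$

These conditions imply $\|x-A^+b\|\le\sqrt2\,\varepsilon\|A^+\|$.

We recall what is needed about FLR [Fas05, Fas04]. Applied to a consistent symmetric system $C\xi=r$ from $\xi=0$, it uses $k$ products to generate $k$ directions spanning $\mathcal K_k(r,C)$. If $P$ is the matrix of these directions, then $P^TCP$ is block diagonal, with blocks of order one or two. The pivot thresholds are assumed to be such that completed steps have nonsingular blocks. The Lanczos vectors and tridiagonal matrix are by-products. The vector of least residual in $\mathcal K_k(r,C)$ is therefore available from the MINRES recurrences [PS75], without further products.

**Table 1: Algorithm R-FLR for the systems (1).**

| Step | Operations |
|---|---|
| $0$ | Set $X_0=0$ and $A_0=A$. |
| $j$ (a) | Receive $b_j$ and set $r=b_j-AX_{j-1}b_j$. |
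| $j$ (b) | Run FLR on $A_{j-1}\xi=r$. Stop at the first $k=k_j\ge0$ for which the vector $\xi$ of least residual in $\mathcal K_k(r,A_{j-1})$ satisfies $\lVert r-A_{j-1}\xi\rVert\le\varepsilon$. |
| $j$ (c) | Return $x_j=X_{j-1}b_j+(I-X_{j-1}A)\xi$. |
| $j$ (d) | Let $P$ hold the $k_j$ directions. Put $D=P^TA_{j-1}P$ and $\tilde P=(I-X_{j-1}A)P$. Set $X_j=X_{j-1}+\tilde PD^{-1}\tilde P^T$ and $A_j=A-AX_jA$. |

The matrix $X_1$ is the approximation of $A^+$ in formula (37) of [Fas04]. The matrices $X_j$ and $A_j$ are never formed. One stores $\tilde P$ and $A\tilde P=A_{j-1}P$, and then system $j$ costs $k_j$ products with $A$. If the stop occurs halfway through a planar step, the last block of $D$ has order one. We show below that it is nonzero.

### 3.1 Algorithm R-FLR and the Moore-Penrose pseudoinverse

Let $\mathcal K^{(j)}$ be the final Krylov subspace of system $j$. Let $U_j$ be the spectrum of the compression of $A^+$ to $\mathcal K^{(j)}$.

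**Theorem 3.1** *Let $A$ be symmetric and $b_1,\dots,b_m$ admissible.*

1. *R-FLR is well defined, and each $x_j$ is an $\varepsilon$-solution lying in $R(A)$.*
2. *The spaces $\mathcal K^{(j)}$ are mutually orthogonal subspaces of $R(A)$.*
3. *If $k_j\ge1$, then $U_j$ consists of $k_j$ distinct points and is $\varepsilon$-hard.*
4. *For every interval $J$,*

$$\sum_{j=1}^m|U_j\cap J|\le\#_A(J)+2m. \tag{4}$$

**Proof.** Put $H_j=R(A_j)$. We prove by induction that $H_j=H_{j-1}\ominus\mathcal K^{(j)}$, and that $A_j^+$ acts on $H_j$ as the compression of $A^+$.

Fix $j$, and write $C=A_{j-1}$, $k=k_j$ and $\mathcal K_i=\mathcal K_i(r,C)$. Since $b_j=AA^+b_j$, we have $r=CA^+b_j$. Therefore

$$r\in H_{j-1},\qquad\|C^+r\|\le1 . \tag{5}$$

The deflated system is consistent, so $k$ is finite. Moreover, $b_j-Ax_j=r-C\xi$, and all vectors from which $x_j$ is built lie in $R(A)$. If $k=0$, nothing is updated. Assume $k\ge1$.

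The least residual strictly decreases at step $k$. Hence $\dim\mathcal K_k=k$, and $Y_j=C\mathcal K_{k-1}$ has codimension one in $\mathcal K_k$. The least residual of step $k-1$ spans $\mathcal K_k\ominus Y_j$. If $D$ were singular, some nonzero $y\in\mathcal K_k$ would be orthogonal to $C\mathcal K_k$. That residual would then be a multiple of $y$, and step $k$ could not reduce it. Thus $D$ is nonsingular.

The update gives $A_j=C-CPD^{-1}P^TC$. This symmetric matrix vanishes on $N(C)$ and on $\mathcal K_k$. For $y\in H_{j-1}\ominus\mathcal K_k$,

$$A_jC^+y=y-CPD^{-1}P^Ty=y .$$

So its range is $H_{j-1}\ominus\mathcal K_k$, and its inverse there is the compression of $C^+$. This completes the induction and proves 1 and 2.

For 3, let $B$ be the compression of $C^+$ to $\mathcal K_k$, which is also the compression of $A^+$. Put $z=C^{k-1}r$. Then $B^iz=C^{k-1-i}r$ for $0\le i<k$. Thus $z$ is a cyclic vector, and the eigenvalues of $B$ are distinct. By (5), $\|B^kz\|=\|Br\|\le1$.

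Let $\pi$ be monic of degree $k-1$, and put $\rho(t)=t^{k-1}\pi(1/t)$. Then $\rho(0)=1$, and the minimality of $k$ gives

$$\|\pi(B)z\|=\|\rho(C)r\|>\varepsilon\ge\varepsilon\|B^kz\| .$$

Hence $|\pi(u)|>\varepsilon|u|^k$ at some eigenvalue $u$ of $B$, and Lemma 2.1 applies.

For 4, note that $C^+Y_j=\mathcal K_{k-1}$ is orthogonal to $H_j$. Thus $y^TA^+h=0$ for $y\in Y_j$ and $h\in H_j$. Set $Y_j=\{0\}$ when $k_j=0$. It follows that the compression of $A^+$ to

$$Y_1\oplus\dots\oplus Y_m\oplus H_m$$

is block diagonal. This subspace has codimension at most $m$ in $R(A)$. By Cauchy interlacing, the blocks together have at most $\#_A(J)+m$ eigenvalues in $J$. Passing from $Y_j$ to $\mathcal K^{(j)}$ adds at most one eigenvalue in $J$ for each $j$. $\Box$

**Corollary 3.1** *For every run there is a measure $\mu$ without atoms, supported in $|u|\le\min\{\|A^+\|,4/\varepsilon\}$, such that*

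$$\mu(\mathbb R)\ge\sum_jk_j-m,\qquad \mu(J)\le\#_A(J)+3m,\qquad \mathcal L_\mu(u)\ge m\log\frac{\varepsilon|u|}{16}$$

*for all intervals $J$ and all $0<|u|\le4/\varepsilon$.*

**Proof.** Add the measures that Lemma 2.3 attaches to the sets $U_j$ with $k_j\ge2$. The $j$-th gives $J$ a mass of at most $|U_j\cap J|+1$, so (4) yields the second bound. There are at most $m$ terms and $\log(\varepsilon|u|/16)<0$, which yields the third. $\Box$

**Remark 3.1** The space $A_{i-1}\mathcal K^{(i)}$ leaves $\mathcal K^{(i)}$ in at most one direction. Hence $A_i-A_{i-1}$ has rank at most one on $H_i$, and a step of system $j$ needs only $O(jn)$ operations besides the product with $A$. This observation is due to [EG00] in the definite case. Steps (a), (c) and (d) use all the stored directions.

**Remark 3.2** FLR does not in general solve inconsistent systems [Fas04, Theorem 4.2], but two calls of R-FLR do. Let $\|b\|\le1$, $\beta\ge\|A^+\|$ and $\varepsilon\beta\le1$. Solving with right-hand side $Ab$ gives $y\in R(A)$ within $\varepsilon\beta$ of $Pr_{R(A)}b$. Solving next with $y/(2\beta)$, and multiplying by $2\beta$, gives $A^+b$ within $3\varepsilon\beta^2$. Our upper bounds then apply with $2m$ systems.

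## 4 Optimality when the right-hand sides arrive one at a time

Fix $m$, $\varepsilon$ and a class $\mathcal C$ of symmetric matrices. An algorithm knows these data and the order $n$. It must return an $\varepsilon$-solution for each of $m$ admissible right-hand sides, and only products are charged. We consider three worst-case costs.

- $\mathrm{Rec}(\mathcal C)$ is the supremum of $k_1+\dots+k_m$ for R-FLR.
- $\mathrm{On}(\mathcal C)$ is the least cost of a deterministic algorithm that must return $x_j$ before it sees $b_{j+1}$. It may multiply by $A$ and by a symmetric matrix $G$ with $AGA=A$. Both kinds of product are counted, and the worst case includes the choice of $G$.
- $\mathrm{Off}(\mathcal C)$ is the least cost of a deterministic algorithm that receives all $b_j$ at once and multiplies by $A$.

Clearly $\mathrm{On}(\mathcal C)$ and $\mathrm{Off}(\mathcal C)$ are at most $\mathrm{Rec}(\mathcal C)$. Note that $Gb$ solves every consistent system exactly. Lower bounds on $\mathrm{On}$ also hold for algorithms that do not use $G$.

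Our lower bounds rely on the resisting oracle of [NY83], in the following form. Fix a real Hilbert space with bounded self-adjoint operators $A^\circ,G^\circ$ and vectors $b_j^\circ$. We maintain an *exposed* subspace $Z$, an isometry $\iota:Z\to\mathbb R^n$, and a subspace $N\perp\iota Z$. Initially $Z$ and $N$ are trivial.

- To expose a vector, add it to $Z$ and extend $\iota$, using a direction orthogonal to $\iota Z+N$ if necessary.
- To hand over right-hand side $j$, expose $b_j^\circ$ and supply $\iota b_j^\circ$.
- Write each query or output as $\iota z+\nu$, with $z\in Z$ and $\nu\perp\iota Z$, and add $\nu$ to $N$. For a query to $A$, expose $A^\circ z$ and answer $\iota A^\circ z$. Queries to $G$ are treated likewise.

At the end, let $A'$ be a symmetric operator on a finite-dimensional space $Z'\supset Z$ that agrees with $A^\circ$ on the queried vectors $z$. Extend $\iota$ to $Z'$, with range orthogonal to $N$. Then $A=\iota A'\iota^T$ reproduces all the answers, and the same construction applies to $G$.

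An algorithm of worst-case cost $Q$ may be cut off after $Q$ products without changing its behavior on $\mathcal C$. Any $n\ge\dim Z'+Q+m$ is then large enough. In each application below, $\dim Z'$ is bounded in advance.

**Lemma 4.1** *Suppose that $\mathcal C$ contains every symmetric matrix whose pseudoinverse has a given list of nonzero eigenvalues. If the sets $V_1,\dots,V_m$ occupy disjoint positions in that list, then*

$$\mathrm{On}(\mathcal C)\ge\sum_{j=1}^m\big(k_\varepsilon(V_j)-1\big).$$

**Proof.** The claim is trivial for an empty list. Otherwise let $C$ be the diagonal matrix of the reciprocals of the list, with a block $C_j$ for each $V_j$. Let $\hat b_j$ be the vector $C_jx$ given by item 3 of Lemma 2.2, placed in block $j$. If $V_j$ is empty, take $\hat b_j=0$.

For $\gamma>0$ put $c=(1+\gamma^2)\|C^{-1}\|^2$ and $Y=(cC^2-I)^{1/2}$. Define

$$A^\circ=\begin{pmatrix}C&0\\0&0\end{pmatrix},\qquad G^\circ=\begin{pmatrix}I\\Y\end{pmatrix}C^{-1}\begin{pmatrix}I&Y\end{pmatrix},\qquad b_j^\circ=\begin{pmatrix}\hat b_j\\0\end{pmatrix}.$$

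Then $A^\circ G^\circ A^\circ=A^\circ$. Run the resisting oracle, and take for $Z'$ the whole model space. The resulting matrix lies in $\mathcal C$, and the right-hand sides are admissible.

Write $[x,y]$ for the vector with components $x+C^{-1}y$ and $YC^{-1}y$. Since $I+Y^2=cC^2$,

$$A^\circ[x,y]=[Cx+y,\,0],\qquad G^\circ[x,y]=[0,\,x+cCy]. \tag{6}$$

Both maps respect the blocks, and both have degree one in $C$. No exposed vector has a component in block $j$ before $b_j$ arrives. Suppose that $q$ products are made between this arrival and output $j$. By (6), the exposed part of the output is some $[x,y]$ whose $j$-th block $x^{(j)}$ lies in $\mathcal K_{q+1}(\hat b_j,C_j)$.

The null space component of the output has norm at least

$$\|YC^{-1}y\|=\big(c\|y\|^2-\|C^{-1}y\|^2\big)^{1/2}\ge\gamma\|C^{-1}\|\,\|y\| .$$

So (3) gives $\|y\|\le\varepsilon/\gamma$ and $\|\hat b_j-Cx-y\|\le\varepsilon$. Hence

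$$\|\hat b_j-C_jx^{(j)}\|\le(1+1/\gamma)\,\varepsilon .$$

Choose $\gamma$ in advance so that the right side is smaller than all the numbers $\varepsilon'$ supplied by Lemma 2.2. The residual on the left comes from a polynomial of degree at most $q+1$. Therefore $q+1\ge k_\varepsilon(V_j)$. $\Box$

For $\mathbf u\in\mathbb R^d$, let $\mathcal M(\mathbf u)$ be the class of symmetric matrices $A$, of any order and of rank at most $d$, with the following property. The nonzero eigenvalues of $A^+$, padded with zeros to length $d$, are majorized by $\mathbf u$.

**Theorem 4.1** *Let $m\ge1$ and $\varepsilon>0$. If $\mathcal C$ is any union of classes $\mathcal M(\mathbf u)$, then*

$$\mathrm{On}(\mathcal C)\le\mathrm{Rec}(\mathcal C)\le\mathrm{On}(\mathcal C)+2m .$$

*When $\mathcal C$ consists of positive semidefinite matrices, $2m$ can be replaced by $m$. Moreover, for all $\sigma$ and $c$,*

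$$\mathrm{Rec}(\mathcal A(\sigma,c))\le\mathrm{On}(\mathcal A(\sigma,c+2m))+2m. \tag{7}$$

**Proof.** Take a run of R-FLR with $A\in\mathcal C$, and put $V_j=U_j\setminus\{0\}$. By Theorem 3.1 and Lemma 2.2, $k_\varepsilon(V_j)\ge k_j-1$. In the semidefinite case $0\notin U_j$, and so $k_\varepsilon(V_j)=k_j$.

Consider the block diagonal part of $A^+$ with respect to

$$R(A)=\mathcal K^{(1)}\oplus\dots\oplus\mathcal K^{(m)}\oplus H_m .$$

The eigenvalues of the block diagonal part of a symmetric matrix are majorized by those of the matrix [Bha97, Chapter II]. Its nonzero eigenvalues therefore form a list to which Lemma 4.1 applies. We get $\mathrm{On}(\mathcal C)\ge\sum_jk_j-2m$, with $m$ in place of $2m$ in the semidefinite case.

For (7), use the list formed by $V_1,\dots,V_m$ alone, together with (4). $\Box$

**Remark 4.1** The positive semidefinite matrices satisfying given upper bounds on any Schatten norms of $A$ and $A^+$ form such a union, because $u^p$ and $u^{-p}$ are convex for $u>0$ and $p\ge1$. On all these classes R-FLR is optimal to within one product per system. For indefinite matrices, majorization does not control $\|A\|$, and the classes $\mathcal A(\sigma,c)$ are more informative.

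**Remark 4.2** A favorable $G$, such as $A^+$ itself, obviously helps. The unfavorable one in Lemma 4.1 need not be very large. With $\gamma=1$ it has norm $2\|A\|\|A^+\|^2$, and the proof gives the lemma with $k_{2\varepsilon}$ in place of $k_\varepsilon$.

Inequality (7) compares two slightly different classes. The next theorem works within one class and identifies its cost. Define

$$k^*=\sup\big\{k_\varepsilon(V):\ V\subset\mathbb R\setminus\{0\}\text{ finite},\ |V\cap J|\le\sigma(J)/m+1\text{ for all intervals }J\big\}.$$

By the definition of $k_\varepsilon$ and item 3 of Lemma 2.2, this is the worst-case number of MINRES steps for one admissible system on the class $\mathcal A(\sigma/m,1)$.

**Theorem 4.2** *For every Borel measure $\sigma$, every $m\ge1$ and every $\varepsilon>0$,*

$$m(k^*-1)\le\mathrm{On}(\mathcal A(\sigma,m))\le\mathrm{Rec}(\mathcal A(\sigma,m))\le86\,m\,(k^*+1).$$

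**Proof.** For the lower bound, apply Lemma 4.1 to $m$ copies of any set $V$ in the definition of $k^*$.

For the upper bound, take a run and the measure $\mu$ of Corollary 3.1. Let $M$ be its mass, so that $\sum_jk_j\le M+m$. If $M<5m$, we are done. Otherwise put $p=\lfloor M/(5m)\rfloor$ and $h=M/p\ge5m$.

Apply Lemma 2.4 with $a=4/\varepsilon$. At each nonzero node,

$$|\pi(v_l)|\ge|v_l|^p\Big(\frac{\varepsilon|v_l|}{16}\Big)^{m/h}>\frac{\varepsilon}{17}|v_l|^{p+1},$$

since $m/h\le1$ and $\varepsilon|v_l|/16<1$. The values $\pi(v_l)$ are nonzero and alternate in sign, ending with a positive one. By Lemma 2.1, the $p+1$ nodes form an $(\varepsilon/17)$-hard set. Let $V$ be the set of nonzero nodes. Lemma 2.2 gives

$$p+1\le k_{\varepsilon/17}(V)+1\le17\,(k_\varepsilon(V)+1).$$

If an interval $J$ contains $q\ge2$ nodes, then

$$5m(q-1)\le\mu(J)\le\sigma(J)+4m,$$

and so $q\le\sigma(J)/m+1$. Hence $k_\varepsilon(V)\le k^*$. We conclude that $M<5m(p+1)\le85\,m\,(k^*+1)$. $\Box$

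## 5 Block methods and algorithm R-FLR

An algorithm that holds all right-hand sides can mix them in one query, so Lemma 4.1 no longer applies. Instead we answer its queries from a model with continuous spectrum. Only at the end do we choose a finite matrix that fits the answers.

We use the following facts from potential theory [Ran95]. Let $E$ be a finite union of nondegenerate compact intervals. Let $g$ be the Green function of its complement with pole at infinity, $\omega_\zeta$ the harmonic measure at $\zeta\notin E$, and $\omega_\infty$ the equilibrium measure.

**(P1)** Every nonzero complex polynomial $q$ satisfies $\log|q(\zeta)|\le\int\log|q|\,d\omega_\zeta+g(\zeta)\deg q$.

**(P2)** For every $s$, $\int\log|t-s|\,d\omega_\infty(t)\ge\log\operatorname{cap}E$. The measure $\omega_\infty$ has no atoms. It is the only probability measure $\nu$ on $E$ with $\iint\log|t-s|\,d\nu\,d\nu\ge\log\operatorname{cap}E$.

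**(P3)** Suppose that $E$ is the full complex preimage of $[-\theta,\theta]$ under a real polynomial $\rho$ of degree $p$. Then $g(t)=p^{-1}\operatorname{arccosh}(|\rho(t)|/\theta)$ for real $t\notin E$. Moreover, $\omega_\infty$ is the distribution of a uniformly chosen root of $\rho=\theta\cos\phi$, with $\phi$ uniform on $[0,\pi]$.

For an $m\times m$ matrix polynomial $\Psi$ and a probability measure $\nu$ on $E$, the inequalities of Hadamard and Jensen give

$$\int\log|\det\Psi|\,d\nu\le\sum_{j=1}^m\log\|\Psi e_j\|_{L^2(\nu)} . \tag{8}$$

For an $\mathbb R^m$-valued polynomial $z$, put $Sz=(z(t)-z(0))/t$. A *shift space* is a finite-dimensional space $Z$ of such polynomials that contains the constants and satisfies $SZ\subset Z$. Then $SZ$ has codimension $m$ in $Z$, and $tSZ\subset Z$. Adjoining $tz$, with $z\in Z$, gives another shift space.

**Lemma 5.1** *If $F$ is a constant $m\times m$ matrix and the $m$ columns of $\Xi(t)$ lie in a shift space $Z$, then $\deg\det(F+t\,\Xi(t))\le\dim Z$.*

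**Proof.** Let $\mathrm{ev}:Z\to\mathbb R^m$ be evaluation at $0$, and let $\Gamma:\mathbb R^m\to Z$ send $e_j$ to column $j$ of $\Xi$. The operator $S$ is nilpotent on $Z$, and $\Xi(t)=\mathrm{ev}\,(I-tS)^{-1}\Gamma$. Taking a Schur complement,

$$\det(F+t\,\Xi(t))=\det\begin{pmatrix}I-tS&-t\Gamma\\ \mathrm{ev}&F\end{pmatrix}.$$

Only $\dim Z$ rows depend on $t$, and they are affine in $t$. $\Box$

The next lemma shows that the choice of queries cannot influence the limiting spectrum of the final matrix. Its proof adapts the classical argument for zeros of orthogonal polynomials [ST92].

**Lemma 5.2** *Fix $E$ and a probability measure $\omega$ on $E$ with $\omega_\infty\le2\omega$. Let $Z\subset L^2(\omega;\mathbb R^m)$ be a shift space of dimension $K$. Let $A'$ be a symmetric operator on $Z$ with $A'z=tz$ for $z\in SZ$. As $K/m\to\infty$, the fraction of eigenvalues of $A'$ in an interval $J$ tends to $\omega_\infty(J)$, uniformly in $J$, $m$, $Z$ and $A'$.*

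**Proof.** Let $A_Z$ be the compression to $Z$ of multiplication by $t$. The difference $A'-A_Z$ has rank at most $m$, so it suffices to treat $A_Z$.

Its eigenvalues lie in the convex hull of $E$, and at most $m$ lie in any gap $(c-r,c+r)$ of $E$. Otherwise the span of the corresponding eigenvectors would contain a nonzero $z\in SZ$. This would give $\|(t-c)z\|<r\|z\|$, which is impossible.

The space $Z^+=\mathbb R^m+tZ$ contains $Z$, has dimension $K+m$, and satisfies $SZ^+=Z$. Let the columns of $\Omega(t)$ be an orthonormal basis of $Z^+\ominus Z$.

Fix a nonreal $\zeta$ and a unit vector $a\in\mathbb C^m$, and put $f=\Omega a$. The polynomial

$$\frac{f(t)-f(\zeta)}{t-\zeta}=\sum_{i\ge1}\zeta^{i-1}S^if$$

lies in the complexification of $Z$, so it is orthogonal to $f$. Thus

$$\int\frac{\|f(t)\|^2}{t-\zeta}\,d\omega=\int\frac{f(t)^*f(\zeta)}{t-\zeta}\,d\omega .$$

The imaginary part of the left side has modulus at least $|\mathrm{Im}\,\zeta|/\max_{t\in E}|t-\zeta|^2$. The right side has modulus at most $\|f(\zeta)\|/|\mathrm{Im}\,\zeta|$. Hence the least singular value of $\Omega(\zeta)$ is at least a number $c(\zeta)>0$ depending only on $E$ and $\zeta$. In particular,

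$$|\det\Omega(\zeta)|\ge c(\zeta)^m . \tag{9}$$

If $A_Zz=\lambda z$, then $(t-\lambda)z=\Omega a$ for some $a$, and $\Omega(\lambda)a=0$. The map $z\mapsto a$ is injective. So $\det\Omega$ vanishes at $\lambda$ to an order at least the multiplicity of $\lambda$. Lemma 5.1 and (9) then give

$$\det\Omega(t)=\gamma\det(tI-A_Z),\qquad\gamma\ne0 .$$

By (P2) and (8),

$$\log|\gamma|+K\log\operatorname{cap}E\le\int\log|\det\Omega|\,d\omega_\infty\le m\log\sqrt2 .$$

Together with (9), this yields

$$\frac1K\log|\det(\zeta I-A_Z)|\ge\log\operatorname{cap}E+\frac mK\log\frac{c(\zeta)}{\sqrt2}.$$

Let $\nu$ be a weak limit of the normalized eigenvalue distributions, along any sequence with $K/m\to\infty$. It is a probability measure on $E$, and

$$\int\log|\zeta-s|\,d\nu(s)\ge\log\operatorname{cap}E$$

for nonreal $\zeta$. By monotone convergence the same holds for real $\zeta$. Integrating against $\nu$ and using (P2), we find $\nu=\omega_\infty$. Since this measure has no atoms, convergence is uniform over intervals. $\Box$

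Now let $\sigma$ be a finite measure with compact support in $(-1,1)$ and no atom at $0$. Define

$$\tau(\sigma)=\sup\big\{\mu(\mathbb R):\ 0\le\mu\le\sigma,\ \ \mathcal L_\mu(u)\ge-1\ \text{ for all real } u\ne0\big\}. \tag{10}$$

Constrained extremal problems of this kind describe the superlinear convergence of CG on one system, as shown by Beckermann and Kuijlaars [BK01]. As in their work, we let the number of eigenvalues grow in proportion to the number of digits requested.

**Theorem 5.1** *Let $\sigma$ be as above and $\eta>0$. There is $\delta_0>0$ such that, for each $\delta\in(0,\delta_0]$, there is $L_0$ with the following property. For all $L\ge L_0$ and all $m\ge1$, the tolerance $\varepsilon=e^{-L}$ and the class*

$$\mathcal C=\{A\in\mathcal A(mL\sigma,\,mL\delta):\ \|A^+\|\le1\}$$

*satisfy*

$$(\tau(\sigma)-\eta)\,mL\le\mathrm{Off}(\mathcal C)\le\mathrm{Rec}(\mathcal C)\le(\tau(\sigma)+\eta)\,mL .$$

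**Proof.** *Upper bound.* We show that it holds for all small $\delta$ and large $L$. Otherwise there is a sequence of runs with $\delta\to0$, $L\to\infty$ and $\sum_jk_j>(\tau(\sigma)+\eta)mL$. Divide the measures of Corollary 3.1 by $mL$. The resulting measures $\mu'$ are supported in $[-1,1]$ and satisfy

$$\mu'(J)\le\sigma(J)+\delta+\frac3L,\qquad \mathcal L_{\mu'}(u)\ge-1+\frac1L\log\frac{|u|}{16}\quad(0<|u|\le4e^L).$$

Let $\mu$ be a weak limit of a subsequence. Its mass is at least $\tau(\sigma)+\eta$. It is dominated by $\sigma$ on open intervals, and hence on all Borel sets. The function $z\mapsto\log|1-z/u|$ is upper semicontinuous and bounded above on $[-1,1]$, so $\mathcal L_\mu(u)\ge-1$. This contradicts (10).

*Lower bound: the model.* Fix $\delta>0$ and put $\tau''=\tau(\sigma)-\eta$. We may assume $\tau''>0$. Choose $\mu$ in (10) with mass $\tau'>\tau''$. It is supported in some $[-a,a]$ with $a<1$. It has no atom at $0$ because $\mu\le\sigma$, and none elsewhere because $\mathcal L_\mu\ge-1$.

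Choose an integer $p$ so large that, with $h=\tau'/p$,

$$2h<\delta,\qquad\tau''\Big(\frac1{\tau'}+\frac{\log4}{p}\Big)<1 .$$

Put $\theta=e^{-1/h}/2$. Lemma 2.4 gives a polynomial $\pi$ with $|\pi(v_l)|>\theta|v_l|^p$ at every node. After a small move of its roots, we may assume $\pi(0)\ne0$.

For real $w$ with $|w|\le\theta$, the polynomial $\pi(u)-wu^p$ has degree $p$ and one nonzero root in each cell. Let $\rho(t)=t^p\pi(1/t)$, which has degree $p$ and satisfies $\rho(0)=1$. The full preimage $E=\rho^{-1}([-\theta,\theta])$ is then a union of real intervals, on which $|1/t|<a$. By (P3),

$$g(0)\le\frac1p\log\frac2\theta=\frac1{\tau'}+\frac{\log4}{p},\qquad\text{so that}\qquad\tau''g(0)<1 . \tag{11}$$

Also by (P3), the image $\omega^*$ of $\omega_\infty$ under $t\mapsto1/t$ gives mass $1/p$ to each cell. Therefore

$$\tau'\omega^*(J)\le\mu(J)+2h\le\sigma(J)+2h \tag{12}$$

for every interval $J$.

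Suppose that an algorithm succeeds on $\mathcal C$ with $Q=\lfloor\tau''mL\rfloor$ products. Run the resisting oracle in $L^2(\omega;\mathbb R^m)$, where $\omega=(\omega_0+\omega_\infty)/2$. Take for $A^\circ$ multiplication by $t$, and for $b_j^\circ$ the constant $e_j$. The exposed space is a shift space. Treat the $m$ outputs as additional queries, and then make further queries until the exposed space $Z$ has dimension exactly $K=Q+2m$. All queried vectors lie in $SZ$.

*Lower bound: the matrix.* Let $B$ be the compression to $Z$ of multiplication by $1/t$, and let $\Pi$ be the projector onto $Z\ominus tSZ$. For every $\beta$,

$$(B+\beta\Pi)(tz)=z,\qquad z\in SZ .$$

If $(B+i\Pi)y=0$, then the imaginary part of the quadratic form gives $\Pi y=0$. So $y=tz$ with $z$ in the complexification of $SZ$, and the last identity gives $y=0$. Thus $\det(B+\beta\Pi)$ is a nonzero polynomial in $\beta$.

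Since $\|B\|\le a<1$, we can choose a small real $\beta$ for which $A'=(B+\beta\Pi)^{-1}$ exists and $\|(A')^{-1}\|\le1$. Then $A'z=tz$ on $SZ$. The matrix $A=\iota A'\iota^T$ reproduces the run, and the right-hand sides are admissible.

For large $L$ we have $K\le\tau'mL$. The reciprocals of the nonzero points of an interval form at most two intervals. Hence Lemma 5.2 and (12) give, as $L\to\infty$,

$$\#_A(J)\le mL\,\big(\sigma(J)+2h+o(1)\big),$$

uniformly in $J$, $m$ and the algorithm. So $A\in\mathcal C$ for large $L$, and the outputs are $\varepsilon$-solutions.

*Lower bound: the contradiction.* The residuals correspond to the columns of $\Psi(t)=I-t\,\Xi(t)$, where the columns of $\Xi$ lie in $Z$. By (P1), Lemma 5.1 and (8),

$$0=\log|\det\Psi(0)|\le m\log(\sqrt2\,\varepsilon)+Kg(0).$$

Hence $L-\log\sqrt2\le(\tau''L+2)\,g(0)$. For large $L$ this contradicts (11). $\Box$

**Remark 5.1** The class $\mathcal C$ depends on $m$ and $L$ only through $mL$. To first order, therefore, $m$ systems at tolerance $e^{-L}$ cost as much as one system at tolerance $e^{-mL}$. Advance knowledge of the right-hand sides does not change this leading term.

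For classes given by singular values, the comparison with block methods holds at every tolerance and the cost is explicit.

**Theorem 5.2** *Let $s_1\ge s_2\ge\dots>0$. Let $\mathcal D$ be the class of symmetric matrices whose $i$-th largest singular value is at most $s_i$ for all $i$. For $m\ge1$ and $\varepsilon>0$, put*

$$\Phi=\min_{\ell=0,1,2,\dots}\Big(\ell+\frac{m\,s_{\ell+1}}{\varepsilon}\Big).$$

*Then $\ \Phi/4-3m\le\mathrm{Off}(\mathcal D)\le\mathrm{Rec}(\mathcal D)\le2\Phi+5m$.*

**Proof.** For the upper bound, fix $\ell$. Put $s=s_{\ell+1}$, $J=(-1/s,1/s)$ and $p_j=|U_j\cap J|$. Since $\#_A(J)\le\ell$, inequality (4) gives $\sum_jp_j\le\ell+2m$.

Let $N$ be the least odd integer with $N\ge s/\varepsilon$. With a suitable sign, the polynomial

$$\rho(t)=\pm\frac{s\,T_N(t/s)}{Nt}\prod_{u\in U_j\cap J}(1-t^2u^2)$$

satisfies $\rho(0)=1$, and $|t\rho(t)|\le\varepsilon$ whenever $1/t\in U_j\setminus\{0\}$. By Lemma 2.2, $|U_j\setminus\{0\}|\le\deg\rho$. A zero in $U_j$ is counted in $p_j$ but adds nothing to the degree. Hence

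$$k_j\le N-1+2p_j\le s/\varepsilon+1+2p_j .$$

Summing gives $\sum_jk_j\le2\ell+ms/\varepsilon+5m$.

For the lower bound, let an algorithm succeed with $Q$ products. Put $r=Q+3m$, $s=s_r$, $E=[-s,s]$ and $y=e\varepsilon$. Then $\omega_{iy}=\omega_{-iy}=:\omega$, and $g(\pm iy)=\operatorname{arcsinh}(y/s)\le y/s$.

Run the resisting oracle in $L^2(\omega;\mathbb R^m)$, with $A^\circ$ multiplication by $t$ and $b_j^\circ=te_j$. The exposed space is $tZ_0$, for a shift space $Z_0$ of dimension at most $Q+m$. Treat the outputs as queries, adjoin the constants, and let $A'$ be the compression of $A^\circ$ to the resulting space. It has rank at most $r$ and norm at most $s_r$, so $A\in\mathcal D$. Since $A'e_j=b_j^\circ$, the right-hand sides are admissible.

The residual matrix is $\Psi(t)=t\,(I-t\,\Xi(t))$, with the columns of $\Xi$ in $Z_0$. By Lemma 5.1,

$$\det\Psi(t)=t^m\prod_\zeta(1-t/\zeta),$$

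with at most $Q+m$ factors in the product. Each of these has modulus at least $1$ at one of the points $\pm iy$. Apply (P1) to every linear factor and use (8):

$$m\log\varepsilon\ge\int\log|\det\Psi|\,d\omega\ge m\log y-(Q+2m)\frac ys .$$

Thus $ms_r/\varepsilon\le e\,(Q+2m)$. Taking $\ell=r-1$, we obtain $\Phi\le(1+e)(Q+3m)\le4(Q+3m)$. $\Box$

For example, let $s_i=i^{-\alpha}$ with $\alpha>0$, and let $\varepsilon\le1$. Up to $O(m)$ products, the optimal total cost is of order $(m/\varepsilon)^{1/(1+\alpha)}$. Separate runs of MINRES give the bound $O(m\,\varepsilon^{-1/(1+\alpha)})$.

## 6 Conclusions and Perspectives

The approximate pseudoinverse produced by planar conjugate directions can be accumulated from one system to the next without breakdown, for any symmetric matrix and consistent right-hand sides. The method needs no spectral information. Nevertheless, in the worst-case senses of Theorems 4.1, 4.2, 5.1 and 5.2, no deterministic algorithm uses substantially fewer products. The reason is Theorem 3.1: each solve uses up a hard set of eigenvalues of a compression of $A^+$, and all these sets must fit inside the spectrum of $A^+$, up to an error of $2m$ in each interval.

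Several questions remain open. We have not proved the lower bound of Theorem 4.2 for block algorithms with general $\sigma$ and $\varepsilon$; Section 5 covers the high accuracy limit and the singular value classes. Our lower bounds do not cover randomized algorithms or matrices of prescribed nullity. Finally, R-FLR stores every direction, and we have analyzed neither limited storage nor rounding errors.
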